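# Muddy children with partial visibility: "At least two" is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connectionist Modal Logic (CML) represents the muddy children puzzle with one network per child, connections for what the children see, and atoms $q_k$ for "at least $k$ children are muddy". In this paper, we determine how far this representation extends when visibility among $n$ children is an arbitrary, commonly known directed graph. As in the original puzzle, the children answer simultaneously, in public, and only *yes* or *no*. After the announcement $q_1$, every child who ever says yes does so within $n$ rounds, and seven modal clauses compute the outcome. After $q_2$, we show that a child may first say yes after $2^{\Omega(n)}$ rounds. Deciding whether she ever does is EXPTIME-complete and requires time $2^{\Omega(n)}$. Both bounds are optimal up to the constant in the exponent, and hold for every fixed $k\ge2$. They come from a *Visibility Algorithm*, which makes any formula in conjunctive normal form common knowledge by choosing who sees whom. Consequently, CML programs for this puzzle cannot be both built and run in subexponential time, and programs of polynomial size exist if and only if PSPACE = EXPTIME.

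*Keywords:* Neural-symbolic systems; Modal logics; Common knowledge; Muddy children puzzle; Lower bounds

## 1. Introduction

Neural-symbolic systems compile logic programs into networks that compute their consequences [7,11]. D'Avila Garcez, Lamb and Gabbay [6] extended this method to modal programs, and tested the resulting Connectionist Modal Logic on the muddy children puzzle [8,16]. Their solution avoids the puzzle's $2^n$ states. Each child has a network, the wiring between networks records what she sees, and common knowledge is carried by $n$ atoms $q_1,\dots,q_n$. A whole dialogue is to be handled by one copy of the ensemble per round [5,6]. A more explicit treatment of common knowledge is left for future work [6, footnote 15].

In this architecture, two changes to the puzzle look harmless. One is to remove some connections, so that some children cannot see some others. The other is to begin with input $q_2$ active in place of $q_1$. Either change alone leaves the puzzle easy. We ask whether a small ensemble can cope with both.

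Several related generalisations have been studied. Gierasimczuk and Szymanik [9] allow arbitrary counting announcements under full visibility, and obtain concise models. Arbitrary visibility is familiar from one-round hat guessing [2]. For the announcement $q_1$, the time of the first yes under arbitrary visibility is known from a programming contest [15]. As for hardness, model checking is PSPACE-complete in a logic of observations and public announcements [4], and satisfiability is undecidable when announcements can be iterated [14]. In those problems, the announced formulas are part of the input. We know of no earlier superpolynomial lower bound in which both the announcement and the question are fixed, and only the visibility graph and the mud vary.

In this paper, we prove such bounds for the announcement $q_2$ and the usual simultaneous yes-or-no answers. A puzzle with $18\ell+1$ children can last more than $2^\ell$ rounds, so one copy of the ensemble per round means exponentially many copies. Moreover, predicting whether a given child ever says yes is EXPTIME-complete. This rules out, with no complexity assumption, every efficient translation of the puzzle into quickly converging programs. Since the CML solution does extend to all visibility graphs for $q_1$, the boundary lies exactly between $q_1$ and $q_2$.

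Section 2 fixes the definitions. Section 3 analyses the opening rounds, presents the Visibility Algorithm and proves it sound. Section 4 derives the lower bounds, and Section 5 discusses what remains open.

## 2. Preliminaries

We first recall the programs of CML, and then define the puzzle.

### 2.1. Extended modal programs and network ensembles

**Definition 1** ([6]). An *extended modal program* $\mathcal P$ consists of a finite set of worlds, a relation $\mathcal R$ on them, and finitely many clauses $\omega:\beta_1\wedge\dots\wedge\beta_j\to\alpha$. The head $\alpha$ has the form $A$, $\Box A$ or $\Diamond A$ for an atom $A$. Each $\beta_i$ has one of these forms, possibly under default negation $\sim$. For each head $\Diamond A$ at $\omega$, a successor of $\omega$ is fixed as its witness.

A clause *fires* in an interpretation $I$ if its body is true in $I$. The interpretation $MT_{\mathcal P}(I)$ consists of:

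(a) the heads of the firing clauses;

(b) $\omega:\Diamond A$ (resp. $\omega:\Box A$), if a clause with head $A$ fires at some (resp. every) successor of $\omega$;

(c) $A$ at every successor of a world where a clause with head $\Box A$ fires, and at the witness of every firing head $\Diamond A$.

Let $I_0=\emptyset$ and $I_{t+1}=MT_{\mathcal P}(I_t)$. The program is *well-behaved* if this sequence reaches a fixed point.

**Theorem 2** ([6, Theorem 12 and Corollary 13]). *The operator $MT_{\mathcal P}$ of every extended modal program is computed by an ensemble of neural networks. If $\mathcal P$ is well-behaved, iterating the ensemble terminates with the fixed point.*

We therefore state our results in terms of programs.

### 2.2. Muddy children with partial visibility

**Definition 3** (*Visibility*). A *visibility graph* $G$ on a set $V$ of $n$ children specifies, for each child $i$, the set $B(i)\subseteq V\setminus\{i\}$ of other children *hidden* from her. No child sees herself. Paths and cycles always refer to the arcs $i\to j$ with $j\in B(i)$, and we write $B(R)=\bigcup_{i\in R}B(i)$.

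A *state* is a set $w\subseteq V$ of muddy children. A state $w'$ is an *$i$-partner* of $w$ if
$$i\in w\triangle w'\subseteq B(i)\cup\{i\}.$$
For a set $S$ of states and $w\in S$, let $K(S,w)$ be the set of children $i$ such that $w$ has no $i$-partner in $S$.

An $i$-partner looks the same to child $i$ but gives her the opposite status. Thus, when $G$ and $S$ are common knowledge, $K(S,w)$ consists of the children who know whether they are muddy.

**Definition 4** (*Dialogue*). Let $k\ge1$ and $|w^*|\ge k$. The *dialogue* of $(G,k,w^*)$ is given by $S_0=\{w:|w|\ge k\}$ and, for $t\geq 1$,
$$Y_t=K(S_{t-1},w^*),\qquad S_t=\{w\in S_{t-1}:K(S_{t-1},w)=Y_t\}.$$
In round $t$, the children in $Y_t$ *say yes* and the others *say no*. The *length* of the dialogue is the last round in which some child says yes for the first time, or $0$ if there is none. The problem $\mathrm{MUDDY}_k$ asks, given $G$, $w^*$ and a child $i$, whether $i$ ever says yes.

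With $k=1$ and all $B(i)$ empty, this is the puzzle of [6,8]. The sets $S_t$ decrease and contain $w^*$, and nothing changes once $S_t=S_{t-1}$. Hence every dialogue has length less than $2^n$, and $\mathrm{MUDDY}_k$ is decidable in time $2^{O(n)}$.

**Definition 5.** Let $\mathcal P$ have a world $\omega_i$ for each child $i$, and possibly other worlds. Let $\mathcal P_w$ add the facts $\omega_i:p$ for $i\in w$ and $\omega_i:\bar p$ for $i\notin w$. We say that $\mathcal P$ *solves* $(G,k)$ if, whenever $|w|\ge k$, the program $\mathcal P_w$ is well-behaved and its fixed point contains $\omega_i:\mathit{yes}$ exactly for the children who ever say yes in $(G,k,w)$.

Such a program need not follow the rounds, and its networks may be wired in any way.

## 3. Representing formulas in visibility graphs

In this section, we show how the children's answers can turn the announcement $q_2$ into an arbitrary formula. A small example shows the effect of hiding one child.

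**Example 6.** Take three children with $B(1)=\{2\}$ and $B(2)=B(3)=\emptyset$. Let $k=1$ and $w^*=\{1\}$. Everyone says no in round 1, which excludes the states $\{2\}$ and $\{3\}$. Child 1 then says yes in round 2, leaving $\{1\}$ and $\{1,2\}$. Child 3 says yes in round 3, and child 2 never does. The hidden child has delayed the first yes just as a muddy child would.

### 3.1. The opening rounds

**Definition 7** (*Cover*). Fix $G$ and $k$. A set $R\subseteq V$ is a *cover* of a state $w$ if it contains no cycle and its *remainder* $(w\cup B(R))\setminus R$ has fewer than $k$ elements. The *sources* of $R$ are the elements of $R\setminus B(R)$. Let $\tau(w)$ be the minimum size of a cover of $w$, or $\infty$ if there is none. Let $\sigma(w)$ be the set of all sources of minimum covers of $w$.

Note that $\tau$ is monotone in $w$, and that $\tau(w)=0$ exactly when $|w|<k$. Every element of a cover is reachable from one of its sources.

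**Lemma 8.** *Let $T=\tau(w^*)$. Nobody says yes in a round $t<T$, and then $S_t=\{w:\tau(w)>t\}$. If $T$ is finite, then $Y_T=\sigma(w^*)\neq\emptyset$ and*
$$S_T=\{w:\tau(w)=T,\ \sigma(w)=\sigma(w^*)\}.$$

**Proof.** Let $t\ge1$, $S=\{w:\tau(w)\ge t\}$ and $w\in S$. By induction on the rounds, it suffices to show that $K(S,w)$ is empty if $\tau(w)>t$, and equals $\sigma(w)$ if $\tau(w)=t$.

Put $w^i=(w\cup B(i))\setminus\{i\}$. The set $S$ is closed upwards. If $i\notin w$, it therefore contains both $w^i$ and the $i$-partner $w\cup\{i\}$. If $i\in w$, then $w^i$ is the largest $i$-partner of $w$. In either case,
$$i\in K(S,w)\iff\tau(w^i)<t.\tag{1}$$

Now let $i\notin R\cup B(R)$, and put $R'=R\cup\{i\}$. Then $i$ is a source of $R'$, the set $R'$ is acyclic exactly when $R$ is, and
$$(w\cup B(R'))\setminus R'=(w^i\cup B(R))\setminus R.\tag{2}$$

Suppose that $R$ covers $w^i$ and $|R|<t$. We have $i\notin R\cup B(R)$, since otherwise $R$ would cover $w$. By (2), $R\cup\{i\}$ covers $w$. So $\tau(w)=t$ and $i\in\sigma(w)$. Conversely, suppose that $\tau(w)=t$ and $i$ is a source of a minimum cover $R'$ of $w$. By (2), $R'\setminus\{i\}$ covers $w^i$, so $\tau(w^i)<t$. ■

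The state $w^i$ depends only on what child $i$ sees. Under full visibility with $k=1$, we have $\tau(w)=|w|$, and (1) is the rule expressed by the clauses of [6, Section 4.1]. On other graphs, the atom $q_t$ should thus be read as "$\tau\ge t$". For $k=1$, the dialogue ends as soon as this phase is over. The description of the first yes in the next theorem is the known solution of [15].

**Theorem 9.** *Let $k=1$, and let $C$ consist of $w^*$ and all children reachable from it. If $C$ contains a cycle, nobody ever says yes. Otherwise, the sources of $C$ first say yes in round $|C|$, the children outside $C$ in round $|C|+1$, and the rest never. In particular, the length is at most $n$. Moreover, $(G,1)$ is solved in $O(n)$ iterations by a program made of copies of seven fixed clauses.*

**Proof.** For $k=1$, a cover of $w$ is an acyclic superset of $w$ closed under $B$. If $C$ has a cycle, then $\tau(w^*)=\infty$. Otherwise $C$ is the unique minimum cover of $w^*$, and Lemma 8 gives
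$$S_{|C|}=\{w:C\setminus B(C)\subseteq w\subseteq C\}.$$
In every state of this set, the children with a partner are exactly those of $B(C)$. This determines the rest of the dialogue.

For the program, let $\mathcal R(\omega_i,\omega_j)$ hold when $j\in B(i)$, and add a world $\omega_0$ related to every $\omega_i$. Put $\Box\mathit{ok}\to\Box\mathit{go}$ at $\omega_0$, and the following clauses at each $\omega_i$:
$$p\to\Box\mathit{hid};\quad \mathit{hid}\to\Box\mathit{hid};\quad \Box\mathit{fin}\to\mathit{fin};\quad \mathit{fin}\to\mathit{ok};\quad \bar p\to\mathit{ok};\quad \mathit{go}\wedge{\sim}\mathit{hid}\to\mathit{yes}.$$
Without the last clause the program is monotone, so it converges in $O(n)$ iterations. In the limit, $\mathit{hid}$ holds on $B(C)$, $\mathit{fin}$ holds where no cycle is reachable, and $\mathit{go}$ holds exactly when $C$ is acyclic. The atom $\mathit{yes}$ occurs in no body, and is correct one iteration later. ■

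### 3.2. Making a formula common knowledge

For $k=2$, the first yes can carry much more information. We use it to simulate the following more flexible puzzle.

**Definition 10** (*Block dialogue*). Let $\Phi$ be a formula in conjunctive normal form (CNF). Its variables are partitioned into blocks $X_1,\dots,X_b$, with $b\geq1$, and each block has a designated variable $a_h\in X_h$. Two assignments are *$h$-partners* if they differ on $a_h$ and agree outside $X_h$. Let $H(M,\alpha)$ be the set of indices $h$ such that $\alpha$ has no $h$-partner in $M$.

The *block dialogue* of a model $\alpha^*$ of $\Phi$ starts from the set $M_0$ of all models, and continues with
$$H_t=H(M_{t-1},\alpha^*),\qquad M_t=\{\alpha\in M_{t-1}:H(M_{t-1},\alpha)=H_t\}.$$

Suppose that $\Phi$ has $\nu$ variables and $s$ clauses. We write $\bar\lambda$ for the complement of a literal $\lambda$.

**Visibility Algorithm**

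(1) For each variable $x$, create two *literal children* $x,\bar x$ and a *checker* $e_x$. Create two further checkers $c,d$. Let $U$ be the set of these $3\nu+2$ children.

(2) Let $\mathcal A$ be the following list of subsets of $U$:

- $\{c,d\}$;
- $\{e_x,x\}$, $\{e_x,\bar x\}$ and $\{c,x,\bar x\}$, for each variable $x$;
- $\{c\}\cup\{\bar\lambda:\lambda\in\gamma\}$, for each clause $\gamma$.

(3) Create a *decoy* $o_A$ for each entry $A$ of $\mathcal A$, and three more children $m,r,g$.

(4) Set the hidden sets as follows, leaving all others empty:

- $B(a_h)$ consists of all the other literal children of block $X_h$;
- $B(m)$ consists of $a_1,\dots,a_b$ and all the checkers;
- $B(o_A)=\{g\}\cup(U\setminus A)$;
- $B(r)$ consists of all the decoys.

(5) Represent an assignment $\alpha$ by the state $w_\alpha=\{m,r\}\cup L(\alpha)$, where $L(\alpha)$ is the set of literals true under $\alpha$.

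The resulting graph $G_\Phi$ is acyclic, has $6\nu+s+6$ children, and is computable in polynomial time.

The construction works through three consecutive rounds. First $m$ alone says yes. This reveals that exactly one among $r$ and the decoys is muddy, and that it can be $o_A$ only if all of $A$ is muddy. Next $r$ says yes, which reveals that no set in $\mathcal A$ is entirely muddy. Finally, the checkers' answers convert these prohibitions into $\Phi$.

*Soundness of the translation*

**Theorem 11.** *Let $\alpha^*$ be a model of $\Phi$, and let $t_0=3\nu+5$. In the dialogue of $(G_\Phi,2,w_{\alpha^*})$, the children $a_1,\dots,a_b$ say no in the first $t_0$ rounds, and*
$$S_{t_0+t}=\{w_\alpha:\alpha\in M_t\}\qquad(t\ge0).$$
*For $t\ge1$, child $a_h$ says yes in round $t_0+t$ if and only if $h\in H_t$.*

**Proof.** Let $Q=U\cup\{m\}$ and $T=|Q|=t_0-2$. We use four properties of the construction:

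- $Q$ consists of $m$ and the children reachable from $m$, and $B(Q)=U$;
- each child in $U$ is hidden from exactly one child in $Q$;
- no child belongs to every set in $\mathcal A$;
- every set in $\mathcal A$ contains a checker.

(a) *Rounds $1$ to $T$.* Consider the states
$$\text{(I)}\ \ \{m,r\}\cup L\ \text{ with }L\subseteq U,\qquad\text{(II)}\ \ \{m,o_A\}\cup L\ \text{ with }A\subseteq L\subseteq U.$$
We claim that $Q$ is the unique minimum cover of $w$ if and only if $w$ has one of these forms.

($\to$) Since $Q$ covers $w$, we have $|w\setminus Q|\le1$. Since the smaller set $U$ does not, $|w\setminus U|\ge2$. Hence $w\setminus U=\{m,j\}$ for some $j\notin Q$.

If $j=g$, then $U\cup\{g\}$ is a second cover of size $T$, with remainder $\{m\}$. Suppose that $j=o_A$ and that some $u\in A$ is not in $w$. Let $\pi$ be the child in $Q$ from whom $u$ is hidden, and put
$$R=(Q\cup\{o_A,g\})\setminus\{\pi,u\}.$$
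The set $w\cup B(R)$ lies within $Q\cup\{o_A,g\}$. It omits $u$, because $u\notin w$, $u\notin B(o_A)$ and $\pi\notin R$. So the remainder of $R$ is contained in $\{\pi\}$, and again there is a second cover of size $T$. Only the forms (I) and (II) are left.

($\leftarrow$) Write $w\setminus U=\{m,j\}$. The set $Q$ is a cover with remainder $\{j\}$. Let $R$ be any cover, with remainder $Z$.

If $Z\cap Q=\emptyset$, then $m\in R$, and following the arcs from $m$ gives $Q\subseteq R$. Otherwise $Z$ consists of one element of $Q$, so $j\in R$. In case (II), $A\subseteq w$ gives
$$R\cup Z\supseteq w\cup B(o_A)\supseteq Q\cup\{j,g\}.$$
In case (I), all decoys lie in $R$. Their hidden sets have union $U\cup\{g\}$, so again $R\cup Z\supseteq Q\cup\{j,g\}$. In both cases $|R|>T$. This proves the claim.

A cover whose only source is $m$ lies within $Q$. Therefore $\tau(w)=T$ and $\sigma(w)=\{m\}$ hold together exactly when $Q$ is the unique minimum cover of $w$. The actual state has form (I). By Lemma 8, nobody says yes before round $T$, only $m$ does so in that round, and $S_T$ consists of the states (I) and (II).

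(b) *Round $T+1$.* Call $L\subseteq U$ *free* if it includes no set in $\mathcal A$.

Consider a state of form (I). Every child other than $r$ sees $r$, so all her partners in $S_T$ have form (I). Thus the children in $U$ say no, while $m$, $g$ and the decoys say yes. The $r$-partners in $S_T$ are the states $\{m,o_A\}\cup L$ with $A\subseteq L$. So $r$ says yes exactly when $L$ is free.

In a state of form (II), $r$ says no, because $\{m,r\}\cup L$ is a partner. Since $L(\alpha^*)$ contains no checker, it is free. We conclude that
$$S_{T+1}=\{\{m,r\}\cup L: L\text{ is free}\}.$$
From now on, each child outside $U$ has the same status in all remaining states, and says yes in all of them.

(c) *Round $T+2$.* A checker $i$ sees everyone else, and subsets of free sets are free. So she says yes exactly when $L\cup\{i\}$ is not free, which implies $i\notin L$. If $L$ contains no checker, the answers are therefore as follows:

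- every literal child says no, since changing her own status keeps $L$ free;
- $d$ says no;
- $e_x$ says yes exactly when $L$ contains $x$ or $\bar x$;
- $c$ says no exactly when $L$ includes no pair $\{x,\bar x\}$ and no set $\{\bar\lambda:\lambda\in\gamma\}$.

In every state $w_\alpha$ with $\alpha\models\Phi$, including the actual state, the members of $U$ who say yes are thus precisely the $e_x$.

Conversely, let a free set $L$ produce these answers. No $e_x$ belongs to $L$. Both $L\cup\{c\}$ and $L\cup\{d\}$ are free, so neither $d$ nor $c$ belongs to $L$. The list above now applies, and shows that $L=L(\alpha)$ for a model $\alpha$. Hence $S_{t_0}=\{w_\alpha:\alpha\in M_0\}$.

(d) *Later rounds.* All checkers are clean throughout $S_{t_0}$, and every literal child other than $a_1,\dots,a_b$ sees her complement. So everyone except $a_1,\dots,a_b$ says yes in all remaining states. Finally, $w_{\alpha'}$ is an $a_h$-partner of $w_\alpha$ exactly when $\alpha'$ is an $h$-partner of $\alpha$. The theorem follows by induction on $t$. ■

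*Larger announcements*

**Lemma 12.** *Extend $(G,k,w^*)$ by new children who see nobody and whom all the old children see. Let $j$ of them be muddy, and replace $k$ by $k+j$. The old children give the same answers as before.*

**Proof.** A child who sees nobody says yes exactly when her status is constant on the current set of states. Her answer is the same in all these states, so it eliminates none. Partners for an old child never change the status of a new one. By induction, the remaining states that agree with the actual state on the new children form a copy of the old $S_t$. ■

## 4. Limits of the connectionist muddy children puzzle

We now apply the Visibility Algorithm twice. Two blocks give long dialogues, and three blocks give hard ones.

### 4.1. The number of rounds

The first application encodes the classical puzzle of consecutive numbers, a version of which appears in Littlewood [13].

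**Theorem 13.** *For every $\ell\ge1$, there is a dialogue with $k=2$ and $18\ell+1$ children whose length is $2^\ell+6\ell+5$. For $k\ge2$ and $n\ge k+17$, the maximum length of a dialogue with $n$ children lies between $2^{\lfloor(n-k+1)/18\rfloor}$ and $2^n$.*

**Proof.** Take two blocks holding $\ell$-bit numbers $x$ and $y$, and designate their lowest bits $x_0$ and $y_0$. Let $\Phi$ express
$$(x_j\ne y_j)\leftrightarrow(x_{j-1}\wedge\neg y_{j-1})\quad(1\le j<\ell),\qquad\neg(x_{\ell-1}\wedge\neg y_{\ell-1}).$$
Each equivalence takes six clauses, so $\nu=2\ell$ and $s=6\ell-5$. Thus $G_\Phi$ has $18\ell+1$ children.

These conditions describe the propagation of a carry, and the models are the pairs with $y\in\{x,x+1\}$. Number the models by $x+y$, from $0$ to $2^{\ell+1}-2$. The partners of a model are its neighbours in this order, with at most one for each block. Each round with $H_t=\emptyset$ therefore removes the two ends of the remaining interval.

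Let $\alpha^*$ be the middle model. Then $H_t=\emptyset$ for $t<2^\ell$, and $H_{2^\ell}=\{1,2\}$. Theorem 11 gives the stated length. The general lower bound follows from Lemma 12, and the upper bound was noted after Definition 4. ■

In this dialogue, common knowledge passes through at least $2^\ell$ different sets of states. An ensemble with a separate atom for each of them, or a separate copy for each round, has exponential size. We next show that the difficulty does not depend on these design choices.

### 4.2. Predicting the outcome

As long as every $H_t$ is empty, a block dialogue repeatedly deletes the models that lack a partner. This resembles deleting vertices of low degree from a graph, which is P-complete once degree three is required [1]. We use three blocks to simulate alternation.

**Theorem 14.** *For every fixed $k\ge2$, $\mathrm{MUDDY}_k$ is EXPTIME-complete under polynomial-time many-one reductions. There is an $\varepsilon>0$ such that no deterministic Turing machine decides it in time $O(2^{\varepsilon n})$, where $n$ is the number of children.*

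**Proof.** Membership was noted after Definition 4, and by Lemma 12 we may take $k=2$. Let $\Lambda$ be a language decidable in time $2^{O(N)}$ on inputs of length $N$. We reduce $\Lambda$ to $\mathrm{MUDDY}_2$, using a graph that has $O(N)$ children and depends only on $N$.

(a) *The machine.* Deterministic time $2^{O(N)}$ equals alternating space $O(N)$ [3]. Take a one-tape alternating machine for the complement of $\Lambda$ that uses $O(N)$ cells, has binary branching, and halts on all branches.

Index its moves by pairs $(h,j)\in\{1,2\}\times\{0,1\}$, where universal states ignore $j$ and existential states ignore $h$. Let accepting halting configurations move to themselves, and give rejecting ones no moves. Add an initial universal step that starts the computation if $h=1$ and accepts at once if $h=2$.

A *position* is a bit string holding a parity bit, a choice bit and the tape cells, with the head and state written into the scanned cell. For $h=1,2$, let $E_h(u,v)$ say that:

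- $u$ and $v$ have opposite parity bits;
- no cell of $u$ carries the rejecting state;
- the cells of $v$ result from those of $u$ by move $(h,j)$, where $j$ is the choice bit of $v$.

Each new cell depends on $j$ and three old cells, so $E_h$ is a CNF with $O(N)$ clauses. Its behaviour on malformed positions is immaterial, since none is reachable from a proper one.

Let $W$ be the largest set of positions in which every member has an $E_1$-successor and an $E_2$-successor in $W$. The initial position $u_0$ belongs to $W$ exactly when the machine accepts. In either case, $u_0$ has an $E_2$-successor in $W$.

(b) *The formula.* For $h=1,2,3$, block $X_h$ holds a position and a *flag* $f_h$. Its designated variable $a_h$ is the parity bit. The *type* of an assignment is the pair $(a_1\oplus a_3,\ a_2\oplus a_3)$.

Table 1. The models of $\Phi$

| Type | Models with no flag raised | Barred single flags | Demands |
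|---|---|---|---|
| 00 | $(u,u,u)$ | $f_3$ | 1, 2 |
| 10 | $(v,u,u)$ with $E_1(u,v)$ | $f_1$ | 2 |
| 01 | $(u,v,u)$ with $E_2(u,v)$ | $f_2$ | 1 |
| 11 | $(v,v,u)$ | $f_1,f_2$ | 3 |

An assignment with no flag raised is a model if it has the form that Table 1 gives for its type. An assignment with one flag raised is a model unless that flag is barred for its type. Every assignment with at least two flags raised is a model.

For each of the 64 values of the parity bits and flags, the condition is true, false, or a conjunction of $O(N)$ clauses. Guarding each clause by six literals gives a CNF $\Phi$ with $O(N)$ variables and clauses. Below, a triple of positions denotes an assignment with no flag raised. We take $\alpha^*=(u_0,u_0,u_0)$.

Let $\alpha^h$ result from $\alpha$ by flipping $a_h$ and setting $f_h=1$. The last column of Table 1 lists the indices $h$ for which flipping $a_h$ leads to a type where $f_h$ is barred. So, for a model $\alpha$ with no flag raised:

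- if $h$ is a demand of its type, no model that is an $h$-partner of $\alpha$ has a flag raised;
- otherwise, $\alpha^h$ is a model.

(c) *Stable sets.* Call a set of models *stable* if each member has an $h$-partner in the set for every $h$. A stable set survives as long as every $H_t$ is empty. Conversely, if all $H_t$ are empty, the final $M_t$ is stable and contains $\alpha^*$. Hence all $H_t$ are empty exactly when $\alpha^*$ lies in a stable set. We claim that $(u,u,u)$ lies in a stable set if and only if $u\in W$.

($\to$) Let $D$ be stable and $(u,u,u)\in D$. Following the demands $1,2,3$ in this order, we find in $D$ the models
$$(v,u,u),\qquad(v,v,u),\qquad(v,v,v)$$
for some $v$ with $E_1(u,v)$. The order $2,1,3$ similarly gives $(v',v',v')\in D$ with $E_2(u,v')$. By the maximality of $W$, it includes $\{u:(u,u,u)\in D\}$.

($\leftarrow$) Let $D_0$ consist of the unflagged models of type 00 with $u\in W$, and those of the other three types with $v\in W$. Let $D_1$ consist of the $\alpha^h$ such that $\alpha\in D_0$ and $h$ is not a demand of its type. Let $D_2$ consist of all assignments with at least two flags raised. We check that their union $D^*$ is stable.

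In $D_0$, the demands of type 00 are met by the definition of $W$. The demands of types 10 and 01 are met by $(v,v,u)$, and that of type 11 by $(v,v,v)$. The remaining partners are supplied by $D_1$. A member $\alpha^h$ of $D_1$ has the $h$-partner $\alpha$, and for $h'\ne h$ it has the $h'$-partner $(\alpha^h)^{h'}\in D_2$. Finally, $D_2$ is closed under each map $\alpha\mapsto\alpha^h$. This proves the claim.

(d) *Who speaks first.* Choose $v\in W$ with $E_2(u_0,v)$. Then $(u_0,v,u_0)\in D^*$ is a 2-partner of $\alpha^*$. The model $(\alpha^*)^3$ is a 3-partner of $\alpha^*$, and has its own 1- and 2-partners in $D_2$. By induction, both models survive as long as every $H_t$ is empty. So the first nonempty $H_t$, if there is one, is $\{1\}$.

By Theorem 11, child $a_1$ says yes at some point in $(G_\Phi,2,w_{\alpha^*})$ exactly when $u_0\notin W$, that is, when the input belongs to $\Lambda$. This completes the reduction.

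By padding, $\Lambda$ can be chosen EXPTIME-complete. By the time hierarchy theorem [10], it can also be chosen so that it is not decidable in time $O(2^N)$. If the reduction for this second choice uses at most $\kappa N$ children, the time bound holds with $\varepsilon=1/\kappa$. ■

### 4.3. Consequences for CML

**Corollary 15.** *Fix $k\ge2$.*

*(i) There is a $\delta>0$ such that no deterministic algorithm, given an arbitrary $G$, produces in time $O(2^{\delta n})$ a program that solves $(G,k)$ within $O(2^{\delta n})$ iterations.*

*(ii) Programs of size polynomial in $n$ solve all $(G,k)$ if and only if PSPACE = EXPTIME. Here the programs may be obtained in any way, and may take any number of iterations.*

**Proof.** (i) One application of $MT_{\mathcal P}$ takes time polynomial in the size of $\mathcal P$. Building and running the program would decide $\mathrm{MUDDY}_k$ in time $2^{O(\delta n)}$. For small $\delta$, this contradicts Theorem 14.

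(ii) ($\to$) The graph in the proof of Theorem 14 depends only on the input length, so a program solving it can serve as polynomial advice. Iterating the program requires only polynomial space. Hence EXPTIME $\subseteq$ PSPACE/poly, and Karp and Lipton [12] showed that this inclusion implies PSPACE = EXPTIME.

($\leftarrow$) Under this hypothesis, a deterministic one-tape machine computes from $(G,w)$, in polynomial space, which children ever say yes. Let it leave the answer for child $i$ in cell $i$, and then repeat its final configuration.

Relate a new world $\omega_0$ to every $\omega_i$. At $\omega_i$, put the clauses $p\to p_i$, $\bar p\to\bar p_i$ and $y_i\to\mathit{yes}$. At $\omega_0$, use an atom for each possible content of each cell, with clauses deriving the next content from three neighbouring cells. Add the fact $s_1$ and the clauses $s_1\to s_2$ and $s_2\to s_3$. The condition $s_2\wedge{\sim}s_3$ holds in $I_2$ only. Let it guard clauses that write the initial configuration, reading $w$ from $\Diamond p_i$ and $\Diamond\bar p_i$. Finally, derive $\Box y_i$ when cell $i$ holds 1.

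The cell atoms in $I_{t+3}$ describe exactly the configuration after $t$ steps. The program is therefore well-behaved and solves $(G,k)$. ■

## 5. Conclusions and future work

We have located the limit of the CML solution to the muddy children puzzle under arbitrary visibility and simultaneous yes-or-no answers. After "at least one", common knowledge is described by a counter until the first yes, and a fixed program computes the outcome. After "at least two", the answers can make any satisfiable CNF formula common knowledge. The dialogue can then last exponentially long, and predicting it is EXPTIME-complete.

Our construction uses children who know their status but only say that they know. It does not cover the variant in which they must also disclose that status. It also uses asymmetric visibility and large hidden sets, so the symmetric case and the case of bounded $|B(i)|$ remain open. Tractable classes of this kind would be natural targets for new CML translations. Finally, for $k=2$ the maximum length of a dialogue grows at a rate between $2^{1/18}$ and $2$ per child, and the exact rate is unknown.
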